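\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}

\title{Analysis of a discrete-time batch-size-dependent service queue with single and
multiple vacation under stationary ergodic group arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Packet traffic can be correlated over long time scales, whereas existing analyses of
queue length and server content in batch-size-dependent service queues assume independent
or finite-phase Markovian arrivals. We study the discrete-time $(a,b)$ queue with single
and multiple vacation under stationary ergodic group arrivals, with finite means and
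traffic intensity below one. If the input is deletion tolerant and, for multiple vacation,
an aperiodicity condition holds, we prove that there are exactly $\max(1,\kappa-b+a)$
ergodic steady states, where $\kappa$ is the greatest common divisor of $b$ and the group
sizes. The joint distribution then converges in total variation from every fixed initial
state. No mixing is assumed, and a two-phase example shows that mixing cannot replace
deletion tolerance. We obtain the bivariate generating function at service completion
epochs and the distribution at arbitrary slots in terms of $b$ boundary measures. Finite
linear programs, built from finite-dimensional marginals of the input, give convergent
upper and lower bounds on the limiting probabilities.
\end{abstract}

\section{Introduction}
Slotted queues with batch service describe transmitters that collect packets into frames
and send each frame as one unit. The transmission time depends on the size of the frame,
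and a transmitter with too few packets may leave for other work. A designer therefore
needs the queue length and the server content together.

The general bulk service rule is due to Neuts \cite{N67}. Pradhan and Nandy \cite{PN}
studied the $Geo^X/G_n^{(a,b)}/1$ queue with single and multiple vacation. They found the
bivariate probability generating function (pgf) of queue and server content at service
completions \cite[(32)]{PN} and related it to the distribution at an arbitrary slot
\cite[Theorem 6.1]{PN}. Arrivals in different slots are independent in their model.
Markovian arrivals without vacations were treated by Claeys et al.\ \cite{Cl}, Gupta et
al.\ \cite{GK} and Pradhan and Gupta \cite{PG}. Tamrakar and Banerjee \cite{TB} combined
a continuous-time Markovian arrival process with queue-length-dependent vacations. Verma
and Pradhan \cite{VP} recently analyzed the $Geo^X$ model with such vacations and a second
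optional service, a feature we do not consider. In all these papers the input has finitely
many phases. This excludes heavy-tailed inter-arrival times and long-range dependence.

Without finitely many phases, it is unclear whether the limiting probabilities exist and
whether they depend on the initial state. The queue is not monotone, since an extra
customer can make a batch start earlier, so the method of Loynes \cite{Lo} is not
available. Renovating events \cite{Bo} and the standard criteria for Markov chains in
random environments, such as those of van Handel \cite{vH}, Lovas and R\'asonyi \cite{LR}
and Truquet \cite{Tr}, show that the initial state is forgotten \emph{given the input}.
That can be false here. When $a=b$, two copies of the queue fed by the same input keep the
difference of their queue lengths modulo $b$ for ever.

In this paper we replace independence of the arrivals by stationarity, ergodicity and
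\emph{deletion tolerance}: given all other slots, a slot is empty with positive
probability. This probability need not be bounded away from zero. Assuming finite means
and traffic intensity $\rho<1$, we prove the following.
\begin{enumerate}
\item Under deletion tolerance and an aperiodicity condition, which is void for single
vacation, Theorem \ref{main} gives the exact number of ergodic steady states and
convergence in total variation. The limit is independent of the initial state if and only
if $\kappa\le b-a+1$, where $\kappa$ is the greatest common divisor of $b$ and the group
sizes. This condition is needed even for $Geo^X$ input, where \cite{PN} gives $\rho<1$
alone as the ergodicity criterion.
\item Theorems \ref{dep} and \ref{arb} extend the two results of \cite{PN} to every
stationary ergodic input, with queue-length-dependent vacations. The formulas describe a
steady state, and under the conditions of item 1 they give the limiting probabilities.
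\item The boundary equation in these formulas is infinite-dimensional when there are
infinitely many phases. Theorem \ref{lp} computes the probabilities by finite linear
programs with two-sided bounds. For every stationary ergodic input, the bounds converge
to the smallest and largest steady-state values.
\end{enumerate}
To our knowledge these results are new for inputs that do not have finitely many phases.

The main step is to show that deleting a few groups far in the future has a vanishing
effect on the long-run behavior. This permits us to bring two copies of the queue together
using \emph{different} deletions. Several ingredients come from elsewhere. Deletion
tolerance \cite{HS} is one half of the finite energy property that Burton and Keane
\cite{BK} used to prove uniqueness in percolation. The use of space-time harmonic functions
follows the zero--two law of Derriennic \cite{De}; see also Cogburn \cite{Co}. Stationary
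solutions were constructed from tightness by Anantharam and Konstantopoulos \cite{AK}. The
first-passage algebra of Section \ref{JDD} is that of Neuts \cite{N89} and Ramaswami
\cite{Ra}, and we claim no novelty for it. Convergent linear programming bounds for
countable Markov chains were developed by Kuntz et al.\ \cite{Ku}.

Section \ref{PA} lists traffic models to which the results apply, and Section \ref{MD}
defines the queue. Section \ref{SE} contains the governing equations and three lemmas.
The convergence theorem is proved in Section \ref{SS}. Sections \ref{JDD} and \ref{JDA}
treat departure and arbitrary epochs, Section \ref{PM} gives the bounds, and Section
\ref{NR} gives examples.

\section{Practical scope of the arrival assumptions}\label{PA}
Each of the following traffic models is stationary, ergodic and deletion tolerant.
\begin{itemize}
\item Any stationary ergodic stream that has crossed a link which loses the group in each
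slot independently with a fixed probability $\varepsilon\in(0,1)$, however small.
\item A compound Bernoulli stream whose arrival probability $\lambda_t<1$ and group-size
law are driven by an arbitrary stationary ergodic environment. A constant environment gives
the input of \cite{PN} with $\lambda<1$. Other environments give Markov-modulated or
long-range dependent traffic.
\item A stationary renewal stream of i.i.d.\ groups whose inter-arrival probabilities
$f(\cdot)$ have a support closed under addition, such as a discrete Pareto law. If the
nearest other arrivals are at distances $u$ and $v$ on the two sides of a slot, that slot
is empty with conditional probability $f(u+v)/\{f(u+v)+f(u)f(v)\}>0$.
\end{itemize}

\section{Model description}\label{MD}
\begin{itemize}
\item \emph{Discrete-time set-up:} As in \cite{PN}, we use the late arrival system with
delayed access. At boundary $t$ the $A_t$ customers of slot $t$ join the queue. The
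remaining time of the current service or vacation then decreases by one. If the server is
now free, it decides what to do next.

\item \emph{Arrival process:} The input $A=(A_t)_{t\in\mathbb Z}$ is a stationary ergodic
sequence of nonnegative integers with mean $\alpha\in(0,\infty)$. The shift by one slot is
denoted by $\theta$.

\item \emph{Batch-service rule:} Let $1\le a\le b$. A free server that finds $n\ge a$
customers waiting takes $n\wedge b$ of them into service.

\item \emph{Service process:} A batch of size $r$ takes a time distributed as $T_r$, a
positive integer with finite mean $s_r$.

\item \emph{Vacation process:} If a service ends with $n<a$ customers waiting, a vacation
starts. Its length is distributed as $V_n$, a positive integer with finite mean $\bar v_n$.
If a vacation ends with $n<a$ waiting, the server either stays dormant until $a$ are present
(single vacation, $\delta=0$) or starts a vacation distributed as $V_n$ (multiple vacation,
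$\delta=1$). Each duration is drawn independently of the input, the initial state and the
earlier durations.

\item \emph{Traffic intensity:} We assume $\rho=\alpha s_b/b<1$.
\end{itemize}
These are the standing assumptions. Put
\begin{equation}\label{kappa}
\kappa=\gcd\bigl(\{b\}\cup\{k\ge1:\Pr(A_0=k)>0\}\bigr),\qquad m=\max(1,\kappa-b+a),
\end{equation}
so that $m\le\kappa$ and $m\le a$. For $0\le c<m$, let $\sigma_c$ be the greatest common
divisor of the support of $V_c$. Suppose a vacation starts at boundary $0$ with $c$
customers waiting. Call $\ell\ge1$ a \emph{return time for $c$} if some input word of
length $\ell$ and some durations, all of positive probability, cause a vacation to start at
boundary $\ell$ with $c$ waiting. The next two conditions are assumed only where stated.
\begin{itemize}
\item[(D)] \emph{Deletion tolerance:} $\Pr(A_0=0\mid A_t,\ t\ne0)>0$ almost surely.
\item[(P)] \emph{Aperiodicity:} if $\delta=1$, then for each $c<m$ with $\sigma_c>1$, the
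input is ergodic under $\theta^{\sigma_c}$ and the return times for $c$ have greatest
common divisor one.
\end{itemize}
Condition (P) is void for single vacation and for vacation laws with $\sigma_c=1$, such as
geometric laws. For independent arrivals it is ordinary Markov chain aperiodicity.

\section{Governing system equations}\label{SE}
The state after the decision at boundary $t$ is $X_t=(N_t,B_t,U_t)$, where
\begin{itemize}
\item $N_t$ is the number of customers waiting;
\item $B_t$ is the size of the batch in service, or a label for vacation or dormancy;
\item $U_t\ge1$ is the remaining service or vacation time, except that $U_t=0$ when the
server is dormant.
\end{itemize}
Dormant states have $N_t<a$ and exist only if $\delta=0$. Let $\cS$ be the countable state
space, and $P_k(\xi,\zeta)$ the transition probability in a slot with $k$ arrivals. Given
the input, $X$ is a time-inhomogeneous Markov chain with transition matrices
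\[
P_{u,t}=P_{A_{u+1}}\cdots P_{A_t},\qquad u\le t.
\]
The initial state $X_0$ is allowed to depend on the input.

A \emph{steady state} is a law of $(X_0,A_1,A_2,\ldots)$, with the prescribed input
marginal, under which $(X_1,A_2,A_3,\ldots)$ has the same law. For a word
$w=w_1\cdots w_l$, possibly empty, let $\Pr(w)$ be the probability that $A_1\cdots A_l=w$,
and put $q(\xi,w)=\Pr(X_0=\xi,\ A_1\cdots A_l=w)$. By Kolmogorov's extension theorem, steady
states correspond to the nonnegative solutions of
\begin{equation}\label{gov}
\sum_\xi q(\xi,w)=\Pr(w),\qquad \sum_i q(\xi,wi)=q(\xi,w),\qquad
\sum_{\xi,i}q(\xi,iw)P_i(\xi,\zeta)=q(\zeta,w).
\end{equation}

A \emph{phase process} for the input is a process $J$ on a standard Borel space $\cJ$ such
that $(J,A)$ is stationary and ergodic and, for some kernels $D_k$,
\[
\Pr(A_{t+1}=k,\ J_{t+1}\in\cdot\mid J_u,A_u,\ u\le t)=D_k(J_t,\cdot).
\]
We write $\pi$ for the law of $J_0$. Every input has a phase process: one may take the past
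$J_t=(A_t,A_{t-1},\ldots)$ or the future $J_t=(A_{t+1},A_{t+2},\ldots)$. A finite $\cJ$
gives a discrete batch Markovian arrival process, and a single phase gives $Geo^X$ input.
The kernel $\sum_kP_k\otimes D_k$ defines a Markov chain $(X_t,J_t)$. Each invariant law of
this chain with phase marginal $\pi$ yields a steady state.

\begin{lem}\label{tight}
For every $\eta>0$ there is a finite set $F\subset\cS$ such that, for almost every input
path, every $u\ge0$ and every $\xi\in\cS$,
\begin{equation}\label{ces}
\limsup_{n\to\infty}\frac1n\sum_{t=u}^{u+n-1}P_{u,t}(\xi,F^c)\le\eta .
\end{equation}
Every steady state satisfies $\Pr(X_0\notin F)\le\eta$.
\end{lem}

\begin{proof}
By stationarity we may take $u=0$. Fix the input path and $X_0=\xi$, and let
$\widetilde{\Pr}$ and $\widetilde E$ refer to the durations only. Put
\[
\vartheta(v)=\sum_{r=a}^bE(T_r-v)^++\sum_{n<a}E(V_n-v)^+ ,
\]
which tends to zero as $v\to\infty$. If $t\ge U_0$ and $U_t>v$, then for some $i\ge0$ an
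activity longer than $v+i$ started at $t-i$. A union bound gives
\begin{equation}\label{res}
\widetilde{\Pr}(U_t>v)\le\vartheta(v),\qquad t\ge U_0 .
\end{equation}

Let $\mu=b/s_b>\alpha$. Fix integers $L,M\ge1$ and put $\Lambda_t=A_{t+1}+\cdots+A_{t+L}$.
If $N_t>bL$, every decision at the boundaries $t+1,\ldots,t+L$ starts a full batch. By
Wald's identity, the conditional mean number of customers taken from the queue at these
boundaries is then at least $\mu(L-U_t\wedge L)$.

Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(z)=\min\{1,(z-bL)^+/M\}$, and let
$\psi(z)=\min(z,z^2/M)$. Then $\varphi(z+z')-\varphi(z)\le\varphi'(z)z'+\psi(|z'|)$. Also
$|N_{t+L}-N_t|\le\Lambda_t+bL$, and $\varphi'(N_t)=0$ unless $N_t>bL$. Hence
\[
\widetilde E\varphi(N_{t+L})-\widetilde E\varphi(N_t)\le
-(\mu-\alpha)L\,\widetilde E\varphi'(N_t)+(\Lambda_t-\alpha L)^+
+\mu\widetilde E(U_t\wedge L)+\psi(\Lambda_t+bL).
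\]
Sum over $t<n$. The left side telescopes and is bounded below uniformly in $n$. Divide by
$n$ and use Birkhoff's theorem and \eqref{res}. For $F=\{N<bL+M,\ U\le v\}$, the left side
of \eqref{ces} is then at most
\begin{equation}\label{explicit}
\vartheta(v)+\frac{E(\Lambda_0-\alpha L)^++\mu\sum_{i<L}\vartheta(i)
+E\psi(\Lambda_0+bL)}{(\mu-\alpha)L}.
\end{equation}
The first term of the numerator is $o(L)$ by the $L^1$ ergodic theorem, and the second is
$o(L)$ because $\vartheta\to0$. For fixed $L$, the third tends to zero as $M\to\infty$ by
dominated convergence. Choosing $v$, $L$ and then $M$ proves \eqref{ces}.

In a steady state, $\Pr(X_0\notin F)=E[n^{-1}\sum_{t<n}P_{0,t}(X_0,F^c)]$ for all $n$. The
last assertion follows by the reverse Fatou lemma.
\end{proof}

We shall use the mean ergodic theorem in the following form \cite[Section 2.1]{Kr}. If $T$
is a linear contraction of a Banach space and the averages $n^{-1}\sum_{t<n}T^tf$ have a
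weakly convergent subsequence, then they converge in norm to a fixed point of $T$.

\begin{lem}\label{avg}
For any phase process and any law of $(X_0,J_0)$ with phase marginal $\pi$, the averages
$n^{-1}\sum_{t<n}\mathrm{Law}(X_t,J_t)$ converge in total variation to an invariant law with
phase marginal $\pi$.
\end{lem}

\begin{proof}
The chain acts as a contraction on $L^1(\cS\times\cJ)$, taken with counting measure times
$\pi$. The averages have phase marginal $\pi$, so their densities satisfy
$0\le f_n(\xi,j)\le1$. Along a subsequence, $f_n(\xi,\cdot)$ converges weakly in $L^2(\pi)$
for every $\xi$. By Lemma \ref{tight} and the reverse Fatou lemma, the upper limit of the
mass of $f_n$ outside $F\times\cJ$ is at most $\eta$. As $\eta$ is arbitrary, the
subsequence converges weakly in $L^1$. The mean ergodic theorem now applies.
\end{proof}

Divide the state space into the classes
\[
\cS_c=\{N\equiv c \pmod\kappa\}\quad(1\le c<m),\qquad
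\cS_0=\cS\setminus(\cS_1\cup\cdots\cup\cS_{m-1}).
\]
For $I\subset\{1,\ldots,k\}$, let $\Delta_{j,I}$ be the map on input paths that replaces
$A_{j+i}$ by $0$ for each $i\in I$. Write $P^I_{j,j+k}=P_{j,j+k}\circ\Delta_{j,I}$.

\begin{lem}\label{merge}
For almost every input path, the queue cannot leave a class $\cS_c$, even if groups are
deleted. If {\rm(P)} holds, then for almost every path and all $\xi,\xi'\in\cS_c$ there are
$k\ge1$, sets $I,I'\subset\{1,\ldots,k\}$ and a state $\zeta$ with
\begin{equation}\label{meet}
P^I_{0,k}(\xi,\zeta)>0,\qquad P^{I'}_{0,k}(\xi',\zeta)>0 .
\end{equation}
\end{lem}

\begin{proof}
The residue of the queue length modulo $\kappa$ can change only when a batch of size between
$a$ and $b-1$ is taken, and the queue is then empty. The largest integer below $b$ with
residue $c\in\{0,\ldots,\kappa-1\}$ is $b-\kappa+c$. It is less than $a$ if $1\le c<m$, and
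at least $a$ if $c\ge m$. Thus the residues $1,\ldots,m-1$ never change, and any other
residue can change only to $0$. This proves the first assertion.

For the second, we steer each copy separately by deleting groups and choosing durations of
positive probability. Call a state \emph{idle} if no batch is in service and $N<a$. Deleting
all groups for long enough leads to an idle state, and further deletions keep the state idle
with the same $N$. Every possible group size $g$ occurs infinitely often. From an idle state
with $N=n$, keep one group of size $g$ and delete all others until the state is idle again.
The new queue length is $(n+g)\bmod b$ if this number is less than $a$, and $0$ otherwise.

Sums of possible group sizes represent every multiple of $\kappa$ modulo $b$. If $c\ge1$,
apply the above step to a list of sizes with sum $c-n$ modulo $b$. This leads to an idle
state with $N=c$. If $c=0$, the residue $c'$ of $n$ modulo $\kappa$ is either $0$ or at least
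$m$. Choose a list that takes $n$ modulo $b$ to $0$ in the first case, and to
$b-\kappa+c'\ge a$ in the second. The queue becomes empty at or before the end of the list,
and we stop there. So both copies can reach idle states with $N=c$.

If $\delta=0$, further deletions leave both copies dormant with $c$ customers, and
\eqref{meet} follows.

If $\delta=1$, the two copies start vacations with $c$ waiting at some times $t$ and $t'$.
With all groups deleted, successive vacations can fill any sufficiently large multiple of
$\sigma_c$. It is therefore enough to arrange $t\equiv t'\pmod{\sigma_c}$, for then both
copies can start a vacation at the same time and draw the same length. If $\sigma_c>1$, use
(P) to choose return times $\ell_1,\ldots,\ell_p$, with repetitions allowed, whose sum is
$t'-t$ modulo $\sigma_c$. By ergodicity of $\theta^{\sigma_c}$, the word realizing each
$\ell_i$ occurs infinitely often at every position modulo $\sigma_c$. The first copy can
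thus take vacations until a suitable occurrence of the first word, and follow that word
without deletions. Doing the same for the other words gives the required congruence.
\end{proof}

\section{Steady-state conditions and convergence of the joint distribution}\label{SS}
We can now prove the main result.

\begin{thm}\label{main}
Let the input be stationary and ergodic, let all means be finite, and let $\rho<1$.
\begin{enumerate}
\item[\rm(i)] For any initial state, the averages
$n^{-1}\sum_{t<n}\mathrm{Law}(X_t,A_{t+1},A_{t+2},\ldots)$ converge in total variation to a
steady state. There are finitely many ergodic steady states, and every steady state is a
mixture of them.
\item[\rm(ii)] Suppose also that {\rm(D)} and {\rm(P)} hold. Then there are exactly
$m=\max(1,\kappa-b+a)$ ergodic steady states $\nu_0,\ldots,\nu_{m-1}$, with $\nu_c$ carried
by $\cS_c$. Whenever $X_0\in\cS_c$ almost surely,
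\[
\bigl\|\mathrm{Law}(X_t,A_{t+1},A_{t+2},\ldots)-\nu_c\bigr\|_{TV}\longrightarrow0 .
\]
In particular, the limiting joint distribution of queue and server content is the same for
all initial states if and only if $\kappa\le b-a+1$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The convergence is Lemma \ref{avg} with the future as phase. Consider the ergodic
decomposition of a steady state, viewed as an invariant law of this chain. Since the input
is ergodic, almost every component has phase marginal $\pi$ and is a steady state. Distinct
ergodic laws are mutually singular. Each has density at most one, and gives mass at least
$1/2$ to $F\times\cJ$, where $F$ comes from Lemma \ref{tight} with $\eta=1/2$. Hence there
are at most $2|F|$ of them.

(ii) Let $X_0$ and $X_0'$ be two initial states in $\cS_c$, possibly dependent on the input.
We show that
\begin{equation}\label{forget}
\bigl\|\mathrm{Law}(X_t,A_{t+1},\ldots)-\mathrm{Law}(X'_t,A_{t+1},\ldots)\bigr\|_{TV}
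\longrightarrow0 .
\end{equation}

\emph{Step 1: distant deletions have a vanishing effect.} Let $A^0$ be the input with $A_0$
replaced by $0$. If $\Pr(A\in C)=0$, then
\[
0=\Pr(A\in C,\ A_0=0)=E\bigl[1_C(A^0)\Pr(A_0=0\mid A_t,\ t\ne0)\bigr],
\]
so $\Pr(A^0\in C)=0$ by (D). By composition, the law of $\Delta_{0,I}A$ has a density
$\varrho_I$ with respect to the law of $A$. By stationarity, the law of $\Delta_{j,I}A$ has
density $\varrho_I\circ\theta^j$. We claim that every measurable function $h$ of the input
with values in $[0,1]$ satisfies
\begin{equation}\label{far}
E|h\circ\Delta_{j,I}-h|\longrightarrow0\qquad(j\to\infty).
\end{equation}
Let $h'$ take values in $[0,1]$ and depend on finitely many slots. For large $j$ we have
$h'\circ\Delta_{j,I}=h'$. For such $j$ and any $K>0$, the expectation in \eqref{far} is at
most
\[
(1+K)E|h-h'|+E[\varrho_I;\ \varrho_I>K].
\]
Choosing first $K$ and then $h'$ proves \eqref{far}.

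\emph{Step 2: a space-time harmonic function.} Suppose \eqref{forget} fails. Then there are
times $t_n\to\infty$ and measurable sets $C_n$ whose probabilities under the two laws at time
$t_n$ differ by at least a fixed positive amount. For $0\le u\le t_n$ put
\[
h_{n,u}(\xi)=\sum_\zeta P_{u,t_n}(\xi,\zeta)\,1_{C_n}(\zeta,A_{t_n+1},A_{t_n+2},\ldots).
\]
This is a function of $(A_t)_{t>u}$ with values in $[0,1]$. Pass to a subsequence along which
$h_{n,u}(\xi)$ converges weakly in $L^2$ for all $u$ and $\xi$. The limit $h_u(\xi)$ can be
taken to be a function of $(A_t)_{t>u}$ with values in $[0,1]$. Test the identity
$h_{n,u}=P_{u,t}h_{n,t}$ against bounded functions of the input and use dominated convergence
in the sum over states. This gives
\begin{equation}\label{harm}
h_u=P_{u,t}h_t\quad\text{almost surely},\qquad u\le t .
\end{equation}
In the same way, the probability of $C_n$ for the first system tends to
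\[
E\sum_{\xi\in\cS_c}\Pr(X_0=\xi\mid A)\,h_0(\xi),
\]
and similarly for the second. Put
\[
\gamma=\sup_{u\ge0}\ \sup_{\xi,\xi'\in\cS_c}\
\operatorname*{ess\,sup}\{h_u(\xi)-h_u(\xi')\}\in[0,1].
\]
If $\gamma=0$, the two limits agree, contrary to the choice of $C_n$. It remains to rule out
$\gamma>0$.

\emph{Step 3: frequent opportunities to merge.} Take $F$ from Lemma \ref{tight} with
$\eta=1/16$. If \eqref{meet} can be achieved for some $k$, it can be achieved for every
larger $k$. By Lemma \ref{merge} we can therefore choose $k$ and $\varepsilon\in(0,1)$ so
that the following set $\mathcal M$ of input paths has probability at least $3/4$: for every
pair of states in $F\cap\cS_c$, there are $I,I',\zeta$ for which both probabilities in
\eqref{meet} are at least $\varepsilon$. Put $\varepsilon_0=\varepsilon/(4|F|)$.

Suppose $\gamma>0$. Choose $u\ge0$ and $\xi,\xi'\in\cS_c$ such that the event
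\[
\mathcal E=\{h_u(\xi)-h_u(\xi')>(1-\varepsilon_0)\gamma\}
\]
has positive probability. For $j\ge u$ let
\[
\mathcal G_j=\{P_{u,j}(\xi,F)\ge\tfrac12,\ \ P_{u,j}(\xi',F)\ge\tfrac12,\ \
\theta^jA\in\mathcal M\}.
\]
By \eqref{ces}, each of the first two conditions fails on a set of $j$ of upper density at
most $1/8$, almost surely. By Birkhoff's theorem, the third holds with density at least
$3/4$. Fatou's lemma gives
\begin{equation}\label{often}
\liminf_{n\to\infty}\frac1n\sum_{j=u}^{u+n-1}\Pr(\mathcal E\cap\mathcal G_j)
\ge\tfrac12\Pr(\mathcal E)>0 .
\end{equation}

\emph{Step 4: the contradiction.} By the absolute continuity in Step 1, the identity
\eqref{harm} also holds almost surely at the path $\Delta_{j,I}A$, for
$I\subset\{1,\ldots,k\}$. This deletion changes neither $P_{u,j}$ nor $h_{j+k}$. Hence
\[
h_u\circ\Delta_{j,I}=P_{u,j}P^I_{j,j+k}h_{j+k}\quad\text{almost surely}.
\]
On $\mathcal G_j$, each of the rows $P_{u,j}(\xi,\cdot)$ and $P_{u,j}(\xi',\cdot)$ gives mass
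at least $1/(2|F|)$ to some state in $F\cap\cS_c$. Apply the definition of $\mathcal M$ to
these two states. For some $I$ and $I'$, the probability vectors
$P_{u,j}P^I_{j,j+k}(\xi,\cdot)$ and $P_{u,j}P^{I'}_{j,j+k}(\xi',\cdot)$ on $\cS_c$ then both
give mass at least $2\varepsilon_0$ to a common state. The oscillation of $h_{j+k}$ on
$\cS_c$ is at most $\gamma$, so
\[
h_u(\xi)\circ\Delta_{j,I}-h_u(\xi')\circ\Delta_{j,I'}\le(1-2\varepsilon_0)\gamma .
\]
It follows that, almost surely on $\mathcal E\cap\mathcal G_j$,
\[
\sum_{I\subset\{1,\ldots,k\}}\Bigl(|h_u(\xi)\circ\Delta_{j,I}-h_u(\xi)|
+|h_u(\xi')\circ\Delta_{j,I}-h_u(\xi')|\Bigr)\ge\varepsilon_0\gamma .
\]
By \eqref{far} and Markov's inequality, $\Pr(\mathcal E\cap\mathcal G_j)\to0$. This
contradicts \eqref{often} and proves \eqref{forget}.

Each class is closed, so by (i) it carries a steady state $\nu_c$. Taking $X'$ in this steady
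state in \eqref{forget} gives the convergence, and also uniqueness within the class. An
ergodic steady state is carried by a single class. Hence $\nu_0,\ldots,\nu_{m-1}$ are exactly
the ergodic steady states. Their queue length distributions have disjoint supports, which
proves the last assertion.
\end{proof}

\begin{remark}
None of the hypotheses $\rho<1$, (P) and (D) can simply be omitted. If $\rho>1$, the strong
laws for the input and the service times show that a sufficiently long initial queue tends to
infinity with positive probability. If $\delta=1$ and all durations are even, the parity of
$t+U_t$ never changes, so the law of $X_t$ does not converge from a fixed state. For (D), see
Example 2.
\end{remark}

\section{Joint distribution of queue and server content at departure epoch}\label{JDD}
Fix any phase process. Measures on $\cJ$ act on kernels from the left, and $\one$ is the
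constant function one. For a nonnegative kernel $W$, or a power series of such kernels, write
$W^*=\sum_{i\ge0}W^i$. In this section and the next, $I$ is the identity kernel. Define
\[
D(x)=\sum_kD_kx^k,\qquad K^{(r)}(x)=E\,D(x)^{T_r},\qquad H^{(n)}(x)=E\,D(x)^{V_n},
\]
and let $K^{(r)}_i$ and $H^{(n)}_i$ be the coefficients of $x^i$.

Call a service completion \emph{low} if it leaves fewer than $b$ customers waiting. A
\emph{cycle} runs from one low completion to the next. Suppose a cycle starts with $n$
waiting and with phase measure $\beta_n$, for $0\le n<b$. Put $\beta_n=0$ for $n\ge b$.

We count, by phase, the expected numbers of the following events in the cycle, each with $n$
customers waiting: vacation starts ($w_n$), vacation ends ($z_n$), dormant boundaries
($d_n$), the decision to start the first service ($e_n$), and the completion of that service
($f_n$). Summing over paths gives
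\begin{align}
w_n&=\Bigl(\beta_n+\delta\sum_{i<n}w_iH^{(i)}_{n-i}\Bigr)\bigl(\delta H_0^{(n)}\bigr)^*,
&&n<a,\label{w}\\
z_n&=\sum_{i\le n\wedge(a-1)}w_iH^{(i)}_{n-i},&&n\ge0,\\
d_n&=\Bigl((1-\delta)z_n+\sum_{i<n}d_iD_{n-i}\Bigr)D_0^*,&&n<a,\\
e_n&=\beta_n+z_n+\sum_{i<a}d_iD_{n-i},&&n\ge a,\\
\sum_{n\ge0}f_nx^n&=\sum_{n\ge a}e_nx^{(n-b)^+}K^{(n\wedge b)}(x).\label{f}
\end{align}

The rest of the cycle consists of consecutive full batches. For $l<b$, let $\Phi_{n,l}$ be
the phase kernel for passing from a completion with $n$ waiting to the first low completion,
and finding $l$ waiting there. Thus $\Phi_{n,l}=1_{\{n=l\}}I$ for $n<b$. Splitting at the
first descent below $n$, and at the first step from $b$, gives
\begin{equation}\label{ladder}
\Phi_{n,l}=\sum_{i=1}^bG_i\Phi_{n-i,l}\quad(n\ge b),\qquad
G_i=\sum_{n\ge0}K_n^{(b)}\Phi_{n,b-i}\quad(1\le i\le b).
\end{equation}
The kernels $G_i=\Phi_{b,b-i}$ are the increasing limits of the iteration of \eqref{ladder}
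started from zero. Indeed, the iterates are bounded by $G_i$, and by induction the $p$th
iterate includes every descent that uses at most $p$ services. Put $\Psi_i=\Phi_{b-1+i,b-1}$
and
\[
C(x)=\sum_{k,i\ge0}f_{b+k+i}\Psi_ix^k,\qquad R(x)=\sum_{k,i\ge0}K^{(b)}_{b+k+i}\Psi_ix^k,
\]
\begin{equation}\label{Gamma}
\Gamma_r(x)=e_r\quad(a\le r<b),\qquad \Gamma_b(x)=\sum_{n\ge b}e_nx^{n-b}+C(x)R(x)^* .
\end{equation}
The $f_n$ are linear in $\beta$. We call $\beta$ a \emph{boundary solution} if its components
are nonnegative measures with
\begin{equation}\label{bd}
\beta_l=\sum_{n\ge0}f_n\Phi_{n,l},\quad \beta_l\ll\pi\quad(0\le l<b),\qquad
\sum_{l<b}\beta_l\one=1 .
\end{equation}
With infinitely many phases, one has to prove that a solution exists and that its mean cycle
length is finite.

\begin{thm}\label{dep}
Under the standing assumptions, for each $c<m$ there is a boundary solution carried by the
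queue lengths of $\cS_c$. For every boundary solution, the number
\begin{equation}\label{omega}
\omega=\sum_{r=a}^bs_r\Gamma_r(1)\one+\sum_{n<a}(\bar v_nw_n+d_n)\one
\end{equation}
is finite, and the solution determines a steady state. In this steady state, let $p^+_{n,r}$
be the probability that a completed batch has size $r$ and leaves $n$ waiting. Then, for
$|x|,|y|\le1$,
\begin{equation}\label{pgf}
P^+(x,y)=\sum_{n,r}p^+_{n,r}x^ny^r
=\frac{\sum_{r=a}^by^r\,\Gamma_r(x)K^{(r)}(x)\one}{\sum_{r=a}^b\Gamma_r(1)\one}.
\end{equation}
If {\rm(D)} and {\rm(P)} hold, every boundary solution carried by $\cS_c$ gives the limit
$\nu_c$.
\end{thm}

\begin{proof}
Let $Y_t$ be the state at boundary $t$ just before the decision, with remaining time zero for
an activity that has just ended. Then $Z_t=(Y_t,J_t)$ is a Markov chain, whose kernel we call
$\mathcal P$. Let $\mathcal A$ be its set of low completions, and let
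$\tau=\min\{t\ge1:Z_t\in\mathcal A\}$.

\emph{Existence.} For $\pi$-almost every initial phase and any $Y_0$, we have $\tau<\infty$
almost surely. Indeed, since $\alpha>0$, a service is eventually completed. If no completion
were low, full batches would follow each other for ever. The strong laws would then give
$N_t/t\to\alpha-b/s_b<0$, which is impossible.

Lemma \ref{avg}, started in $\cS_c$, yields an invariant law of $Z$ with phase marginal
$\pi$. By the preceding paragraph it charges $\mathcal A$. The restriction of an invariant
probability to a set is invariant under the first return to that set. Its normalized
queue-length and phase marginal therefore satisfies \eqref{bd}.

\emph{Finite mean cycle length.} Let $\beta$ be any boundary solution, and define
\[
\chi(\cdot)=E_\beta\sum_{t=1}^{\tau}1\{Z_t\in\cdot\},\qquad
\chi_n(\cdot)=E_\beta\sum_{t=1}^{\tau\wedge n}1\{Z_t\in\cdot\}.
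\]
By \eqref{bd}, $Z_{\tau+1}$ has the law of $Z_1$. So $\chi\mathcal P=\chi$, and clearly
$\chi(\mathcal A)=1$.

Take $F$ from Lemma \ref{tight} with $\eta=1/4$. The decision at boundary $t$ removes at most
$b$ customers and does not reduce the remaining time. Hence there is a finite $F'$ such that
$X_t\in F$ implies $Y_t\in F'$. Choose $k$ so large that
$\mathcal W=\{z:\Pr_z(\tau\le k)\ge1/2\}$ contains $F'\times\cJ'$ for some $\cJ'$ with
$\pi(\cJ')\ge3/4$. Then
\[
\tfrac12\chi(\mathcal W)\le\sum_{t=1}^k\chi\mathcal P^t(\mathcal A)=k .
\]
The finite measure $\chi_n\le\chi$ has phase marginal absolutely continuous with respect to
$\pi$. Lemma \ref{tight} and Birkhoff's theorem for $J$ therefore apply to the chain started
from it. They give
\[
\chi(\mathcal W)\ge\liminf_{p\to\infty}\frac1p\sum_{t<p}\chi_n\mathcal P^t(\mathcal W)
\ge\bigl(1-\tfrac14-\tfrac14\bigr)\|\chi_n\| .
\]
Letting $n\to\infty$, we get $E_\beta\tau=\|\chi\|\le4k$. The phase marginal of
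$\chi/\|\chi\|$ is invariant and absolutely continuous with respect to $\pi$, so it equals
$\pi$ by ergodicity. Thus $\chi/\|\chi\|$ gives a steady state. Its rates per slot are the
expected counts in a cycle divided by $E_\beta\tau$.

\emph{Counting the services.} We show that the coefficient of $x^n$ in $\Gamma_r(x)$ counts,
by phase, the services of size $r$ in a cycle that start with $n$ customers left in the queue.
The terms $e_n$ in \eqref{Gamma} account for the first service. Each later service follows an
initial string of completions with queue lengths $n_1,\ldots,n_p\ge b$, and leaves $n_p-b$
waiting. Mark an index $i$ if $n_i\le n_{i'}$ for all $i\le i'\le p$. The marked levels are
nondecreasing, the index $p$ is marked, and every unmarked level exceeds the next marked
level. These properties determine the marks.

Now $\Psi_i$ is the kernel for starting $i$ above a given level and landing exactly on it at
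the first visit to that level or below. So the path up to a first mark at $b+k$ has weight
$\sum_if_{b+k+i}\Psi_i$, and a rise of $k$ between successive marks has weight
$\sum_iK^{(b)}_{b+k+i}\Psi_i$. Summing over the number of marks gives $C(x)R(x)^*$, as
required.

Each duration is drawn independently when its activity starts. Adding the mean durations
gives $E_\beta\tau=\omega$. The completions of batches of size $r$ are counted by
$\Gamma_r(x)K^{(r)}(x)$, and normalizing gives \eqref{pgf}. The last assertion follows from
Theorem \ref{main}(ii).
\end{proof}

\begin{remark}
The completions in a cycle are also counted by $\sum_{n<b}\beta_nx^n+x^bC(x)R(x)^*$. Equating
the two counts gives
\[
\Gamma_b(x)\{x^bI-K^{(b)}(x)\}
=\sum_{r=a}^{b-1}e_rK^{(r)}(x)+\sum_{n\ge b}e_nx^n-\sum_{n<b}\beta_nx^n .
\]
With one phase and a common vacation law, substituting this in \eqref{pgf} recovers
\cite[(32)]{PN}. The two differ by a constant factor, because \cite{PN} normalizes over
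service completions and vacation ends together.
\end{remark}

\section{Joint distribution of queue and server content at arbitrary epoch}\label{JDA}
Let $p_{n,r}$, $Q_n$ and $p_{n,0}$ be the probabilities that $n$ customers are waiting while
the server is, respectively, serving $r$ customers, on vacation, and dormant. Put
\[
\widehat K^{(r)}(x)=\sum_{u\ge0}\Pr(T_r>u)D(x)^u,\qquad
\widehat H^{(n)}(x)=\sum_{u\ge0}\Pr(V_n>u)D(x)^u .
\]

\begin{thm}\label{arb}
In the steady state determined by a boundary solution,
\begin{align}
\sum_{n\ge0}\sum_{r=a}^bp_{n,r}x^ny^r
&=\frac1\omega\sum_{r=a}^by^r\,\Gamma_r(x)\widehat K^{(r)}(x)\one,\label{busy}\\
\sum_{n\ge0}Q_nx^n&=\frac1\omega\sum_{n<a}x^nw_n\widehat H^{(n)}(x)\one,\qquad
p_{n,0}=\frac{d_n\one}{\omega}\quad(n<a).
\end{align}
If {\rm(D)} and {\rm(P)} hold and the solution is carried by $\cS_c$, these are the limiting
probabilities from every initial state in $\cS_c$.
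\end{thm}

\begin{proof}
By \eqref{bd}, $X_\tau$ and $X_0$ have the same law under $\beta$. Each probability is thus
$\omega^{-1}$ times the expected number of boundaries $0\le t<\tau$ at which the corresponding
event holds. A service of size $r$ is still in progress $u$ slots after its start with
probability $\Pr(T_r>u)$. Independently of this, the arrivals in those slots have kernel
$D(x)^u$. Summing over $u$ and over the starts counted by $\Gamma_r$ gives \eqref{busy}. The
same argument applies to the vacation starts $w_n$, and $d_n$ counts the dormant boundaries.
The last assertion is Theorem \ref{main}(ii).
\end{proof}

\begin{remark}
We have $\widehat K^{(r)}(x)\{I-D(x)\}=I-K^{(r)}(x)$. For $Geo^X$ input, where
$D(x)=1-\lambda+\lambda\sum_ig_ix^i$, equation \eqref{busy} therefore becomes
\[
p_{n,r}=\sum_{i=1}^ng_ip_{n-i,r}+\frac1{\lambda\omega}[x^n]\,\Gamma_r(x)\{1-K^{(r)}(x)\}.
\]
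Apart from misprints there, this is the recursion of \cite[Theorem 6.1]{PN}. In particular
the convolution term is also present for $r=b$, although it is absent from \cite[(48)]{PN}.
\end{remark}

\section{Marginal distributions and bounds on performance measures}\label{PM}
The queue length distribution is $\sum_{r=a}^bp_{n,r}+Q_n+p_{n,0}$, with $p_{n,0}=0$ for
$n\ge a$. By \eqref{busy}, the server holds $r$ customers with probability
$s_r\Gamma_r(1)\one/\omega$. These quantities, the joint probabilities and the overflow
probabilities all have the form $\nu(X_0\in B)$ with $B\subset\cS$. We now compute them from
finite systems, without a phase process.

Using \eqref{explicit}, choose finite sets $F_1\subset F_2\subset\cdots$ with union $\cS$ such
that $F_l$ satisfies Lemma \ref{tight} with $\eta=1/l$. For $k\ge1$, introduce variables
$q(\xi,w)\ge0$, where $\xi\in F_k$ and $w$ is a word of length at most $k$ with letters at
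most $k$. Impose the following relaxation of \eqref{gov}:
\begin{gather}
\Pr(w)-\frac1l\le\sum_{\xi\in F_l}q(\xi,w)\le\Pr(w)\qquad(1\le l\le k),\label{lp1}\\
\sum_{i\le k}q(\zeta,wi)\le q(\zeta,w),\qquad
\sum_{\xi\in F_k}\sum_{i\le k}q(\xi,iw)P_i(\xi,\zeta)\le q(\zeta,w)
\qquad(\zeta\in F_k,\ |w|<k).\label{lp2}
\end{gather}
Let $\underline p_k(B)$ be the minimum of $\sum_{\xi\in B\cap F_k}q(\xi,\emptyset)$ under
these constraints, and put $\overline p_k(B)=1-\underline p_k(\cS\setminus B)$.

\begin{thm}\label{lp}
Under the standing assumptions, for every $B\subset\cS$,
\[
\underline p_k(B)\uparrow\min_\nu\nu(X_0\in B),\qquad
\overline p_k(B)\downarrow\max_\nu\nu(X_0\in B),
\]
where $\nu$ ranges over all steady states. If {\rm(D)} and {\rm(P)} hold and
$\kappa\le b-a+1$, the intervals $[\underline p_k(B),\overline p_k(B)]$ contain the limiting
probability of $B$ and their lengths tend to zero.
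\end{thm}

\begin{proof}
By \eqref{gov} and Lemma \ref{tight}, every steady state gives a feasible point. Thus
$\underline p_k(B)\le\nu(X_0\in B)$ for every $\nu$. A feasible point for $k+1$ restricts to
one for $k$, so $\underline p_k(B)$ is nondecreasing.

Take a minimizer for each $k$. All variables lie in $[0,1]$, so a subsequence converges
coordinatewise to some $q$. From \eqref{lp1}, letting $k\to\infty$ and then $l\to\infty$, we
get $\sum_\xi q(\xi,w)=\Pr(w)$. By Fatou's lemma, both inequalities in \eqref{lp2} hold for
$q$ with unrestricted sums. Sum them over $\zeta$. The left sides give $\sum_i\Pr(wi)$ and
$\sum_i\Pr(iw)$. Both equal $\Pr(w)$, which is also the sum of the right sides. Hence all
these inequalities are equalities, and $q$ defines a steady state $\nu$. By Fatou's lemma
again, $\nu(X_0\in B)\le\lim_k\underline p_k(B)$.

This proves the first limit, and the second follows by taking complements. The last assertion
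follows from Theorem \ref{main}(ii).
\end{proof}

\begin{remark}
If (D) and (P) hold and $m>1$, add the constraints $q(\xi,w)=0$ for $\xi\notin\cS_c$. The
same proof shows that both bounds converge to $\nu_c(X_0\in B)$.
\end{remark}

\section{Numerical illustration}\label{NR}
All values in this section are exact.

\medskip\noindent\textbf{Example 1} (long-range dependent input). Let $a=b$, $\delta=1$,
$V_n\equiv1$ and $T_b\equiv s\le b$. Take any input with values in $\{0,1\}$ that satisfies
(D). Then $\alpha<1$, so $\rho<1$, and $\kappa=1$. Let $N_0$ be uniform on $\{0,\ldots,b-1\}$
and independent of $A$, and define $N_t$ for all $t\in\mathbb Z$ by
$N_t=(N_{t-1}+A_t)\bmod b$. Start a batch whenever this count wraps around. Such times are at
least $b\ge s$ slots apart, so this defines a steady state. In it $N_t$ is uniform and
independent of $A$, and the server is busy exactly when $A_{t-s+1}+\cdots+A_t>N_t$. By
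Theorem \ref{main}, the limits from every initial state are
\[
p_{n,b}=\frac1b\Pr(A_1+\cdots+A_s>n),\qquad Q_n=\frac1b-p_{n,b},\qquad 0\le n<b .
\]

For instance, let $W$ be a centered stationary Gaussian sequence with covariance $1/(1+|t|)$.
Given $W$, let the $A_t$ be independent Bernoulli variables with means
$\frac12+\frac14\operatorname{sign}W_t$. For $t\ge1$,
\[
\operatorname{Cov}(A_0,A_t)=\frac1{8\pi}\arcsin\frac1{1+t},
\]
with $\pi$ here the usual constant. These covariances are not summable, and
$\Pr(A_1=A_2=1)=13/48$. For $b=3$ and $s=2$ the limits are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$n$&0&1&2\\\hline
$p_{n,3}$&$35/144$&$13/144$&$0$\\
$Q_n$&$13/144$&$35/144$&$1/3$\\\hline
\end{tabular}
\end{center}
Convergence holds although two copies with the same input and different initial residues
never meet.

\medskip\noindent\textbf{Example 2} (mixing cannot replace deletion tolerance). Take the
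queue of Example 1 with $b=2$ and $s=1$. Let $J_t$ be independent Bernoulli variables with
mean $1/4$, and put $A_t=|J_t-J_{t-1}|$. This input is a $1$-dependent Markovian arrival
process with two phases, and every binary word has positive probability. Moreover
$\rho=3/16$, $\kappa=1$, and (P) holds. But $N_t\equiv N_0+J_0+J_t\pmod2$. Starting on
vacation with $U_0=1$, we get for every $t\ge1$
\[
\Pr(N_t=1)=\tfrac38\ \text{ if }N_0=0,\qquad \Pr(N_t=1)=\tfrac58\ \text{ if }N_0=1 .
\]
If arrivals are lost independently with any probability $\varepsilon\in(0,1)$, then (D) holds,
and by Example 1 both limits become $1/2$.

\medskip\noindent\textbf{Example 3} (several limits with $Geo^X$ input). In the model of
\cite{PN}, take single vacation, $0<\lambda<1$, $\rho<1$, $b=8$ and groups of size $4$. Then
$\kappa=4$. The number of ergodic steady states is $1$ for $a\le5$, and is $2$, $3$, $4$ for
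$a=6$, $7$, $8$. For $a=7$, a queue whose length is initially $1$ or $2$ modulo $4$ never
empties and only ever starts full batches.

\section{Conclusion}
The joint distribution of queue and server content in the batch-size-dependent service queue
with vacations can be determined without a finite-phase model of the arrivals. For stationary
ergodic input with finite means and $\rho<1$, we have extended the formulas at departure and
arbitrary epochs and given convergent finite bounds on the steady-state probabilities. Under
(D) and (P), we have counted the ergodic steady states exactly and proved convergence to them
in total variation. We have not obtained rates of convergence in Theorems \ref{main} and
\ref{lp}, and we have not treated the critical case $\rho=1$.

\begin{thebibliography}{99}
\bibitem{N67} M. F. Neuts, A general class of bulk queues with Poisson input, \emph{Ann.
Math. Statist.} 38 (1967) 759--770.
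\bibitem{PN} S. Pradhan, N. Nandy, Modeling and analysis of a discrete-time group-arrival and
batch-size-dependent service queue with single and multiple vacation, arXiv:2007.08640.
\bibitem{Cl} D. Claeys, B. Steyaert, J. Walraevens, K. Laevens, H. Bruneel, Analysis of a
versatile batch-service queueing model with correlation in the arrival process,
\emph{Performance Evaluation} 70 (2013) 300--316.
\bibitem{GK} U. C. Gupta, N. Kumar, S. Pradhan, F. P. Barbhuiya, Analysis of an
infinite-buffer batch-size-dependent service queue with discrete-time Markovian arrival
process: D-$MAP/G_n^{(a,b)}/1$, arXiv:2005.13942.
\bibitem{PG} S. Pradhan, U. C. Gupta, Stationary queue and server content distribution of a
batch-size-dependent service queue with batch Markovian arrival process:
$BMAP/G_n^{(a,b)}/1$, arXiv:2001.03308.
\bibitem{TB} G. K. Tamrakar, A. Banerjee, On state dependent batch service queue with single
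and multiple vacation under Markovian arrival process, arXiv:2208.13043.
\bibitem{VP} A. Verma, S. Pradhan, Queue occupancy and server size distribution of a queue
length dependent vacation queue with an optional service, arXiv:2602.22295.
\bibitem{Lo} R. M. Loynes, The stability of a queue with non-independent inter-arrival and
service times, \emph{Proc. Cambridge Philos. Soc.} 58 (1962) 497--520.
\bibitem{Bo} A. A. Borovkov, \emph{Ergodicity and Stability of Stochastic Processes}, Wiley,
1998.
\bibitem{vH} R. van Handel, The stability of conditional Markov processes and Markov chains
in random environments, arXiv:0801.4366.
\bibitem{LR} A. Lovas, M. R\'asonyi, Markov chains in random environment with applications in
queueing theory and machine learning, arXiv:1911.04377.
\bibitem{Tr} L. Truquet, Ergodic properties of some Markov chains models in random
environments, arXiv:2108.06211.
\bibitem{HS} A. E. Holroyd, T. Soo, Insertion and deletion tolerance of point processes,
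\emph{Electron. J. Probab.} 18 (2013), no.\ 74.
\bibitem{BK} R. M. Burton, M. Keane, Density and uniqueness in percolation, \emph{Comm. Math.
Phys.} 121 (1989) 501--505.
\bibitem{De} Y. Derriennic, Lois ``z\'ero ou deux'' pour les processus de Markov.
Applications aux marches al\'eatoires, \emph{Ann. Inst. H. Poincar\'e B} 12 (1976) 111--129.
\bibitem{Co} R. Cogburn, The ergodic theory of Markov chains in random environments,
\emph{Z. Wahrsch. Verw. Gebiete} 66 (1984) 109--128.
\bibitem{AK} V. Anantharam, T. Konstantopoulos, Stationary solutions of stochastic recursions
describing discrete event systems, \emph{Stochastic Process. Appl.} 68 (1997) 181--194.
\bibitem{N89} M. F. Neuts, \emph{Structured Stochastic Matrices of M/G/1 Type and Their
Applications}, Marcel Dekker, 1989.
\bibitem{Ra} V. Ramaswami, A stable recursion for the steady state vector in Markov chains of
M/G/1 type, \emph{Stochastic Models} 4 (1988) 183--188.
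\bibitem{Ku} J. Kuntz, P. Thomas, G.-B. Stan, M. Barahona, Approximations of
countably-infinite linear programs over bounded measure spaces, arXiv:1810.03658.
\bibitem{Kr} U. Krengel, \emph{Ergodic Theorems}, de Gruyter, 1985.
\end{thebibliography}

\end{document}
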